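# PRIMAL-DUAL INTERIOR-POINT METHODS WITHOUT CONSTRAINT RELAXATION: LOCAL CONVERGENCE WITH UNBOUNDED MULTIPLIERS AND A SHARP CENTERING THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the basic primal-dual interior-point iteration for nonconvex nonlinear programming. It sets the barrier parameter to $\sigma$ times the average complementarity, computes one Newton direction, and moves at most a fraction $\tau$ of the way to the boundary. It uses no relaxation, penalty, regularization, or line search. We assume strict complementarity, second-order sufficiency at every Lagrange multiplier, and a starting point near the solution in the usual centered neighborhood. No constraint qualification is assumed. We prove that the iteration converges linearly when $\sigma$ is small, even though its multipliers may tend to infinity. For suitable $\sigma\to0$ and $\tau\to1$, it converges quadratically up to a logarithmic factor. For mathematical programs with equilibrium constraints (MPECs) whose constraint functions are affine or satisfy MPEC-LICQ, linear convergence holds for every fixed positive $\sigma<\sqrt{1-\tau}/(1+\sqrt{1-\tau})$. This threshold is sharp: for each larger $\sigma<1$, the iteration fails on such a problem from starting points arbitrarily close to the solution.

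*Key words and phrases.* interior-point methods, degenerate nonlinear programming, mathematical programs with equilibrium constraints.

## 1. INTRODUCTION

When the Mangasarian-Fromovitz Constraint Qualification (MFCQ) fails at a first-order point of a nonlinear program (NLP), the set of Lagrange multipliers is unbounded, and there may be no central path to follow. This happens whenever an MPEC is written as an NLP. The standard remedy in interior-point methods is to relax or penalize the constraints [2, 3, 10, 13], and recent MPEC software continues to do so [12]. Benson, Sen, and Shanno [1] develop this remedy for general NLPs, motivated by the expectation that an unbounded multiplier set will defeat an unprotected primal-dual method.

Their experiments show a more complicated picture. The code LOQO [16] has no such protection, yet it solves most of the degenerate problems considered. It solves the MPEC *scholtes5* even when the multipliers are initialized to $10^{25}$. On other MPECs it reaches its iteration limit while the multipliers grow. This raises the question of when the unmodified method converges on such problems.

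The existing local theory does not answer this question. The classical analysis [4] assumes the Linear Independence Constraint Qualification (LICQ). The analyses of Ralph and Wright [14], Wright [19], and Vicente and Wright [17] allow dependent gradients but work with a bounded multiplier set. Other fast methods for degenerate problems change the Newton equations [7, 20]. Haeser, Hinder, and Ye [6], extending work on linear programming [11], show that the growth of the multipliers is governed by the ratio of complementarity to infeasibility. They assume that the primal iterates converge, and the related method [8] controls this ratio by changing the Newton direction. Fletcher, Leyffer, Ralph, and Scholtes [5] proved that sequential quadratic programming converges locally on regular MPECs without relaxation. To our knowledge, there has been no counterpart for interior-point methods.

We provide one, as part of a theory for general NLPs. Our hypotheses are the strict complementarity and second-order conditions of the local analysis in [1], together with Lipschitz second derivatives. For centered starting points near the solution, we prove the following.

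1. Without any constraint qualification, the unmodified iteration converges linearly if the centering parameters $\sigma_k$ are small. The bound on $\sigma_k$ depends only on the number of constraints, the step fraction $\tau$, and the initial centrality. If MFCQ fails, the dual iterates stay bounded if and only if $\sum\sigma_k<\infty$ (Theorem 1).

2. With suitable $\sigma_k\to0$ and $\tau_k\to1$, it converges quadratically up to a logarithmic factor. Here the second-order condition is needed at only one strictly complementary multiplier, near which the run starts (Theorem 2).

3. For a class of problems that includes MPECs with affine constraint functions or MPEC-LICQ, it converges linearly for every fixed positive $\sigma$ below
$$\sigma^*(\tau)=\frac{\sqrt{1-\tau}}{1+\sqrt{1-\tau}}.$$
Adaptive rules that stay uniformly below this value, and that keep $\sigma_k$ away from zero at poorly centered points, are also covered (Theorem 3).

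4. For every fixed $\sigma\in(\sigma^*(\tau),1)$, it fails on an MPEC that satisfies all of these hypotheses (Theorem 4).

In the next section, we state the iteration. Section 3 estimates the Newton step in a form that remains valid as the multipliers grow. Section 4 proves the first two results, and Section 5 proves the last two.

## 2. THE PRIMAL-DUAL METHOD WITHOUT RELAXATION

We consider the problem
$$\min_x f(x)\quad\text{s.t.}\quad r(x)\ge0, \tag{1}$$
where $r:\mathbb R^n\to\mathbb R^m$. As in [1], an equality constraint is written as two inequalities. Let $A(x)$ be the Jacobian of $r$, and let $H(x,y)=\nabla^2f(x)-\sum_iy_i\nabla^2r_i(x)$.

### 2.1. The iteration

An iterate consists of $x$, slacks $w>0$, and multipliers $y>0$. We write $W$ and $Y$ for the corresponding diagonal matrices and $e$ for the vector of ones. We set
$$p_i=w_iy_i,\qquad \mu=\frac{w^Ty}{m},\qquad \iota=\frac{\min_ip_i}{\mu},\qquad \mathrm{res}=\|\nabla f-A^Ty\|+\|w-r\|+\mu .$$
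The Newton equations for the barrier parameter $\sigma\mu$, where $\sigma\in[0,1]$, are
$$\begin{aligned}H\Delta x-A^T\Delta y&=-(\nabla f-A^Ty),\\ A\Delta x-\Delta w&=w-r,\\ Y\Delta w+W\Delta y&=\sigma\mu e-WYe .\end{aligned} \tag{2}$$

> **Algorithm 1.** Choose $\tau\in(0,1)$, $x^0$, $w^0>0$, and $y^0>0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> - Choose $\sigma_k\in[0,1]$ and solve (2).
> - Let $\alpha_k$ be the largest $\alpha\le1$ with $w+\alpha\Delta w\ge(1-\tau)w$ and $y+\alpha\Delta y\ge(1-\tau)y$.
> - Add $\alpha_k(\Delta x,\Delta w,\Delta y)$ to $(x,w,y)$.
>
> **end**

System (2) has a unique solution if
$$M=H+A^T\Sigma A,\qquad \Sigma=W^{-1}Y,$$
is positive definite. This will hold at every iterate in Theorems 1–3, so the Hessian modification of [16] would never be invoked. The centering rule of LOQO is
$$\sigma=\beta\min\{0.05(1-\iota)/\iota,\ 2\}^3, \tag{3}$$
with default values $\beta=0.1$ and $\tau=0.95$ [16].

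### 2.2. Definitions and notation

Fix a feasible point $x^*$. Let $\mathcal B$ and $\mathcal N$ index its active and inactive constraints, and put $J=A(x^*)$. A vector indexed by $\mathcal B$ is extended by zeros when needed. Define
$$\mathcal M=\{y_{\mathcal B}\ge0: J_{\mathcal B}^Ty_{\mathcal B}=\nabla f(x^*)\},\qquad \mathcal K=\{a_{\mathcal B}\ge0: J_{\mathcal B}^Ta_{\mathcal B}=0\}.$$
Thus $\mathcal M$ is the multiplier set, and MFCQ fails exactly when $\mathcal K\ne\{0\}$. Let $\mathcal D$ be the union of the supports of the vectors in $\mathcal K$, and let $\mathcal R=\mathcal B\setminus\mathcal D$. Some vector in $\mathcal K$ is positive on all of $\mathcal D$. The columns of $Z$ form an orthonormal basis of $\ker J_{\mathcal B}$, and $Q(a)=\sum_ia_i\nabla^2r_i(x^*)$.

We use two standard facts when $\mathcal M\neq\emptyset$. First, $\mathcal M$ is the sum of $\mathcal K$ and the convex hull of the vertices of $\mathcal M$. Second, by Hoffman's error bound [9], there is a constant $C$ such that
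$$\operatorname{dist}(y_{\mathcal B},\mathcal M)\le C\|J_{\mathcal B}^Ty_{\mathcal B}-\nabla f(x^*)\|\quad\text{for all }y_{\mathcal B}\ge0. \tag{4}$$

**Definition 1.** *For $\gamma\in(0,1)$ and $K\ge1$, the set $\mathcal S(\gamma,K)$ consists of the points $(x,w,y)$ with $w,y>0$ and*
$$\iota\ge\gamma,\qquad \|y\|\le K,\qquad \|\nabla f-A^Ty\|+\|w-r\|\le K\mu .$$

This is the usual neighborhood for infeasible interior-point methods, with an arbitrary bound on $y$. We impose it only on the starting point.

Such starting points exist arbitrarily near $x^*$ if some $y^*\in\mathcal M$ is positive on $\mathcal B$. Take $x=x^*$, $y_{\mathcal B}=y^*_{\mathcal B}$, and $w_{\mathcal N}=r_{\mathcal N}(x^*)$, and choose the other components so that all products equal $\mu$. For large $K$, this gives an interior point of $\mathcal S(\gamma,K)$ for every small $\mu$.

**Definition 2.** *A run of Algorithm 1 converges if all of its steps are defined and*
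$$\mathrm{err}=\|x-x^*\|+\operatorname{dist}(y,\mathcal M)+\mathrm{res}$$
*tends to zero. It converges R-linearly if $\mathrm{err}_k\le Cq^k$ for some $C$ and some $q<1$.*

It is convenient to scale the step. Put
$$\xi=(w_{\mathcal B}+\Delta w_{\mathcal B},\ \Delta w_{\mathcal N}),\qquad \lambda=(\Delta y_{\mathcal B},\ y_{\mathcal N}+\Delta y_{\mathcal N}),$$
so that $Y\xi+W\lambda=\sigma\mu e$. Let $(u_i,v_i)=(\xi_i/w_i,\lambda_i/y_i)$ for $i\in\mathcal B$, and $(u_i,v_i)=(\lambda_i/y_i,\xi_i/w_i)$ for $i\in\mathcal N$. A step multiplies one of $w_i,y_i$ by $1-\alpha+\alpha u_i$ and the other by $1+\alpha v_i$. With a superscript $+$ for the next iterate, we have
$$u_i+v_i=\frac{\sigma\mu}{p_i},\qquad \alpha=\frac{\tau}{\max_i\max\{\tau,\ 1-u_i,\ -v_i\}}, \tag{5}$$
$$p_i^+=p_i(1-\alpha+\alpha u_i)(1+\alpha v_i)=(1-\alpha)p_i+\alpha\sigma\mu+\alpha^2p_iv_i(u_i-1). \tag{6}$$
Both factors are at least $1-\tau$, and their sum is at least $1+\alpha\sigma\mu/p_i$. Therefore,
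$$p_i^+\ge(1-\tau)^2p_i,\qquad p_i^+\ge(1-\tau)\alpha\sigma\mu. \tag{7}$$

## 3. ESTIMATES FOR THE NEWTON STEP

We begin with our assumptions. Assumptions 1–3 are in force throughout this section.

**Assumption 1.** *$f$ and $r$ have Lipschitz continuous second derivatives near $x^*$.*

**Assumption 2.** *Some $y^*\in\mathcal M$ is positive on $\mathcal B$.*

**Assumption 3.** *There is $\phi>0$ such that $Z^TH(x^*,y)Z\succeq\phi I$ for all $y\in\mathcal M$.*

The sharp threshold requires one more condition. We verify it for two classes of MPECs in Section 5.

**Assumption 4.** *MFCQ fails at $x^*$, and $Q(a)s\in\operatorname{range}J_{\mathcal D}^T$ whenever $a\in\ker J_{\mathcal B}^T$ and $s\in\ker J_{\mathcal B}$.*

Under Assumption 4, we can write $Q(a)Z=J_{\mathcal D}^TL(a)$ with $L$ linear. Hence
$$\|Z^TQ(a)s\|\le C\|a\|\,\|J_{\mathcal D}s\|\qquad(a\in\ker J_{\mathcal B}^T,\ s\in\mathbb R^n). \tag{8}$$
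We treat both settings together by means of an exponent $j$. We set $j=0$ when Assumption 4 is used and $j=1$ otherwise.

The linearized infeasibility after $k$ steps is proportional to $\theta_k=\mu_0\prod_{l<k}(1-\alpha_l)$. Given a point and a number $\theta>0$, define
$$z=x-x^*,\quad \zeta=\|J_{\mathcal B}^Ty_{\mathcal B}-\nabla f(x^*)\|,\quad t=\mu+\theta,\quad \Lambda=\frac t\theta,\quad \eta=\frac{\mu\theta}{t},$$
$$E=\|z\|+t,\qquad \varepsilon=\frac{\Lambda^{2j}E^2}{\eta},\qquad \omega=\frac{\zeta t}{\mu},\qquad \delta=\varepsilon+\omega .$$
The number $\Lambda$ will bound the multipliers, and $\delta$ will measure the effect of nonlinearity. The definitions give
$$\eta\le\min\{\mu,\theta\},\qquad \Lambda^{1+2j}E^2=\varepsilon\mu,\qquad \mu\le E\le\Lambda^{1+2j}E\le\frac{\varepsilon\mu}{t}\le\varepsilon,\qquad \zeta\le\omega . \tag{9}$$

**Definition 3.** *Fix $\gamma'\in(0,\gamma]$ and $\bar\delta>0$. A point, together with $\theta$, is admissible if*

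- (A1) $\iota\ge\gamma'$;
- (A2) $\|w-r(x)\|\le2K\theta$, *and* $a^T(w-r(x))\ge\frac{\gamma}{4K}\theta\|a\|_1$ *for all* $a\in\mathcal K$;
- (A3) $\delta\le\bar\delta$.

Positive constants $C$ and $c$, and those implicit in $O(\cdot)$, may depend on the problem and on fixed parameters such as $\gamma,\gamma',K$. They never depend on the iterate, on $\mu_0$, or on $\bar\delta$, which is taken sufficiently small. In Lemmas 1–3 they are also independent of $\tau$.

**Lemma 1.** *If a point of $\mathcal S(\gamma,K)$ has $\|z\|+\mu$ sufficiently small, then $\|z\|+\zeta=O(\mu)$. With $\theta=\mu$, the point is admissible and $\delta=O(\mu)$. Moreover, (A2) holds with the stronger constants $K$ and $\gamma/(2K)$.*

*Proof.* The slacks $w_{\mathcal N}$ are bounded away from zero, so $y_{\mathcal N}=O(\mu)$ and $\zeta=O(\|z\|+\mu)$. By (4), some $\bar y\in\mathcal M$ lies within $O(\|z\|+\mu)$ of $y$. Since $w_{\mathcal B}=J_{\mathcal B}z+O(\mu+\|z\|^2)$,
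$$(y^*-y)_{\mathcal B}^Tw_{\mathcal B}=O(\zeta\|z\|+\mu+\|z\|^2)=O(\mu+\|z\|^2).$$
By Assumption 2, both $w_{\mathcal B}$ and $J_{\mathcal B}z$ are therefore $O(\mu+\|z\|^2)$. Multiplying the dual residual by $Z^T$ gives $Z^TH(x^*,\bar y)z=O(\mu+\|z\|^2)$. Assumption 3 now yields $z=O(\mu+\|z\|^2)$, and hence $z=O(\mu)$.

Finally, $w_i\ge\gamma\mu/K$ for all $i$, while $a^Tr(x)=O(\|a\|\mu^2)$ for $a\in\mathcal K$. The remaining claims follow. $\square$

The next lemma ties the size of the multipliers to $\mu/\theta$, in the spirit of [6, 11].

**Lemma 2.** *At an admissible point, $w_{\mathcal N}$ is bounded away from zero, and*
$$y_{\mathcal N}=O(\mu),\qquad w_{\mathcal D},\,J_{\mathcal D}z=O(\theta),\qquad w_{\mathcal B},\,J_{\mathcal B}z=O(t),\qquad \mathrm{err}=O(\delta).$$
*Every $a\in\mathcal K$ satisfies $a^Tw\ge c\theta\|a\|$. Also, $y=a+O(1)$ for some $a\in\mathcal K$ with $a=O(\Lambda)$.*

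*Proof.* The claims about $\mathcal N$ follow from (A2). For $a\in\ker J_{\mathcal B}^T$, we have $a^Tr(x)=O(\|a\|E^2)=O(\|a\|\varepsilon\theta)$. Thus (A2) gives $|a^Tw|\le C\theta\|a\|$, and it gives $a^Tw\ge c\theta\|a\|$ when $a\in\mathcal K$. Taking a fixed $a\in\mathcal K$ that is positive on $\mathcal D$, we obtain $w_{\mathcal D}=O(\theta)$.

Let $\bar y$ be the point of $\mathcal M$ nearest to $y_{\mathcal B}$. By (4), $y_{\mathcal B}-\bar y=O(\zeta)$. Write $\bar y=a+O(1)$ with $a\in\mathcal K$ and $a\le\bar y$. Then
$$c\theta\|a\|\le\bar y_{\mathcal D}^Tw_{\mathcal D}\le m\mu+C\zeta\theta,$$
so $a=O(\Lambda)$. Since $y^*-\bar y\in\ker J_{\mathcal B}^T$,
$$(y^*)^Tw\le\bar y^Tw+C\Lambda\theta\le m\mu+C\zeta\|w_{\mathcal B}\|+Ct .$$
As $\zeta$ is small, Assumption 2 gives $w_{\mathcal B}=O(t)$. The bounds on $Jz$ follow from $J_{\mathcal B}z=w_{\mathcal B}+O(\theta)$. Finally, the dual residual is $O(\Lambda E+\zeta+\mu)$, so (9) gives $\mathrm{err}=O(\delta)$. $\square$

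We now come to the main estimate. It extends the step bounds of [14, 19] to unbounded multipliers. Put
$$\hat z=z+\Delta x,\qquad \Gamma=Z^T\big(\nabla^2f(x^*)-Q(y_{\mathcal B})\big)Z .$$

**Lemma 3.** *At an admissible point, $M$ is positive definite, $\Gamma\succeq\frac\phi2I$, and*
$$u,v=O(\sigma+\delta),\qquad \sum_ip_iu_iv_i=O(\delta\mu), \tag{10}$$
$$\hat z=O(\Lambda^jE),\qquad J_{\mathcal B}\hat z=O(t),\qquad J_{\mathcal B}^T(y_{\mathcal B}+\lambda_{\mathcal B})-\nabla f(x^*)=O(\Lambda^{1+j}E), \tag{11}$$
$$\Gamma Z^T\hat z=Z^TQ(\lambda_{\mathcal B})z+O(\Lambda^jt+\delta E+\delta\|\hat z\|). \tag{12}$$
*If $j=0$, then $\hat z=O(t+\delta E)$.*

*Proof.* Take $\bar y$ as in the previous proof, and put $\pi=y_{\mathcal B}-\bar y=O(\zeta)$ and $\bar H=H(x^*,\bar y)$. Lemma 2 and (9) give
$$H=O(\Lambda),\qquad H-\bar H=O(\delta),\qquad \Gamma-Z^T\bar HZ=O(\delta).$$
In particular, $\Gamma\succeq\frac\phi2I$.

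*Step 1: the matrix $M$.* For $s\in\mathbb R^n$, write $s=ZZ^Ts+s_\perp$, where $s_\perp=O(\|J_{\mathcal B}s\|)$. Then
$$Z^T\bar Hs_\perp=O(\Lambda^j\|J_{\mathcal B}s\|+\Lambda\|J_{\mathcal D}s\|). \tag{13}$$
This is immediate for $j=1$. For $j=0$, apply (8) to $\bar H=H(x^*,y^*)-Q(\bar y-y^*)$. Assumption 3, (13), and Young's inequality give
$$s^THs\ge\tfrac\phi4\|s\|^2-C\Lambda^{1+j}\|A_{\mathcal B}s\|^2-C\Lambda^2\|A_{\mathcal D}s\|^2 .$$
Here we have replaced $J$ by $A$, at a cost of $O(\Lambda^2E^2\|s\|^2)=O(\varepsilon^2\|s\|^2)$.

By Lemma 2 and (9), $\Sigma_{ii}=p_i/w_i^2$ is at least $c\mu/t^2\ge c\Lambda^{1+j}/\varepsilon$ on $\mathcal B$. On $\mathcal D$, it is at least $c\mu/\theta^2\ge c\Lambda^2/\varepsilon$. Therefore,
$$s^TMs\ge\tfrac\phi4\|s\|^2+\tfrac12\|\Sigma^{1/2}As\|^2 . \tag{14}$$

*Step 2: the scaled step.* The second equation of (2) reads
$$\xi=A\hat z+\rho,\qquad \rho_{\mathcal B}=O(E^2),\qquad \rho_{\mathcal N}=O(E). \tag{15}$$
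Since $\nabla f-A^T\bar y=Hz+O(\delta E)$ and $y+\Delta y=\bar y+\pi+\lambda$, the first equation reads
$$H\hat z=A^T(\lambda+\pi)+O(\delta E). \tag{16}$$
Substituting $\lambda=\sigma\mu W^{-1}e-\Sigma\xi$, we get
$$M\hat z=A^T(\sigma\mu W^{-1}e-\Sigma\rho+\pi)+O(\delta E).$$
From $\Sigma_{ii}=y_i^2/p_i=p_i/w_i^2$, Lemma 2, and (9), we have
$$\sigma\mu\Sigma^{-1/2}W^{-1}e=O(\sigma\sqrt\mu),\qquad \Sigma^{1/2}\rho=O(\varepsilon\sqrt\mu),\qquad \Sigma^{-1/2}\pi=O(\omega\sqrt\mu).$$
Also $E\le\sqrt\mu$. Thus (14) gives $\Sigma^{1/2}A\hat z=O((\sigma+\delta)\sqrt\mu)$. Since $(\Sigma^{1/2}\xi)_i=\sqrt{p_i}\,\xi_i/w_i$, the first part of (10) follows from (15) and (5).

*Step 3: the primal step.* We now have $\xi_{\mathcal B}=O(t)$, $\xi_{\mathcal D}=O(\theta)$, $\lambda_{\mathcal B}=O(\Lambda)$, and $\lambda_{\mathcal N}=O(\mu)$. By (15) and (16),
$$J_{\mathcal B}\hat z=O(t+E\|\hat z\|),\quad J_{\mathcal D}\hat z=O(\theta+E\|\hat z\|),\quad J_{\mathcal B}^T(\lambda_{\mathcal B}+\pi)=O(\Lambda\|\hat z\|+\Lambda E). \tag{17}$$
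Multiply (16) by $Z^T$. Taylor's theorem gives
$$Z^TA^T(\lambda+\pi)=Z^TQ(\lambda_{\mathcal B})z+O(\mu+\delta E).$$
Applying (13) and (17) to $\hat z_\perp$, we obtain (12).

If $j=1$, then (12) and (17) give $\hat z=O(\Lambda E)$. If $j=0$, then by (17), $\lambda_{\mathcal B}$ lies within $O(\Lambda\|\hat z\|+\delta)$ of its projection onto $\ker J_{\mathcal B}^T$. Thus (8) and Lemma 2 give
$$Z^TQ(\lambda_{\mathcal B})z=O(\Lambda\theta+\delta E+\delta\|\hat z\|),$$
and so $\hat z=O(t+\delta E)$. In both cases, the rest of (11) follows from (17) and (9).

*Step 4: the cross term.* By (15) and (16),
$$\sum_ip_iu_iv_i=\xi^T\lambda=\hat z^TH\hat z-\pi^T(\xi-\rho)+\rho^T\lambda+O(\delta E\|\hat z\|).$$
The first three terms are $O(\Lambda^{1+2j}E^2)$, $O(\zeta t)$, and $O(\Lambda E^2+E\mu)$, respectively. By (9), all four terms are $O(\delta\mu)$. $\square$

**Lemma 4.** *Let a run start at a point as in Lemma 1. Suppose that iterates $0,\dots,k$ are admissible and that $\alpha_0,\dots,\alpha_k\le(1+\tau)/2$. Then each of these steps satisfies*
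$$\zeta^+\le(1-\alpha)\zeta+C\varepsilon\mu/t. \tag{18}$$
*Suppose further that, for constants $C$ and $q<1$ independent of $k$ and $\mu_0$,*
$$\delta_l\le C\mu_0q^l,\qquad l=0,\dots,k+1. \tag{19}$$
*If $\mu_0$ is sufficiently small, independently of $k$, then iterate $k+1$ satisfies (A2) and (A3).*

*Proof.* Inequality (18) follows from (11) and (9). Next,
$$w^+-r(x^+)=(1-\alpha)(w-r(x))+O(\|\Delta x\|^2),$$
and $\|\Delta x\|^2=O(\Lambda^{2j}E^2)=O(\varepsilon\theta)$. Each step therefore changes $(w-r)/\theta$ by $O(\varepsilon)$. By (19), the total change is $O(\mu_0)$, which fits within the margin provided by Lemma 1. Condition (A3) is immediate. $\square$

## 4. LOCAL CONVERGENCE RESULTS

We first prove linear convergence for general problems. Centrality is controlled with the potential of Tanabe and of Todd and Ye (see [15]). The potential appears only in the proof.

**Theorem 1.** *There is $\bar\sigma>0$, depending only on $m$, $\tau$, and $\gamma$, with the following property. Let Assumptions 1–3 hold, let $K\geq 1$, and let $0\le\sigma_k\le\bar\sigma$ for all $k$. If Algorithm 1 starts in $\mathcal S(\gamma,K)$ with $\|x^0-x^*\|+\mu_0$ sufficiently small, then $M\succ0$ at every iterate and the run converges R-linearly. If MFCQ fails at $x^*$, then also*
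$$\frac\tau2\sum_{l<k}\sigma_l-C\ \le\ \log\|y^k\|\ \le\ C\sum_{l<k}\sigma_l+C. \tag{20}$$

*Proof.* Take $j=1$, and put
$$\bar p_i=\frac{p_i}{\mu},\qquad \Phi=-\sum_i\log\bar p_i,\qquad S^2=\sum_i\frac1{\bar p_i},\qquad b=\frac{\tau^2}{1-\tau}.$$
Since $\Phi=\sum_i(\bar p_i-1-\log\bar p_i)$, we have $\Phi\geq 0$ and $\exp(-\Phi-1)\le\iota\le\exp(-\Phi/m)$. Choose $S_0\ge1$ such that $\tau m+b\sqrt m\,S-\tau S^2\le-1$ whenever $S\ge S_0$. Set
$$\bar\Phi=m\log\max\{1/\gamma,S_0^2\},\qquad \gamma'=\exp(-\bar\Phi-3).$$
Starred constants below depend only on $m,\tau,\gamma$.

We show by induction that every iterate is admissible. The first is admissible by Lemma 1. Suppose that iterates $0,\dots,k$ are admissible, and consider any one of them. By (5) and (10),
$$\sum_i\bar p_i(u_i^2+v_i^2)=\sigma^2S^2+O(\delta). \tag{21}$$
Thus $\|u\|$, $\|v\|$, and $\sqrt\delta$ are at most $\kappa=\sigma\sqrt m/\gamma'+C\sqrt\delta$. For small $\bar\sigma$ and $\bar\delta$, (5) gives $\alpha=\tau+O^*(\kappa)\le(1+\tau)/2$. By (6), the step multiplies each of $\mu,\theta,t,\eta$ by $1-\tau+O^*(\kappa)$.

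*Step 1: decay of $\delta$.* The vectors $y_{\mathcal B}\pm\lambda_{\mathcal B}/\kappa$ are nonnegative. By (11), $J_{\mathcal B}^T\lambda_{\mathcal B}=O(\delta)$, so by (4) both vectors lie within $O(\sqrt\delta)$ of $\mathcal M$. Assumption 3 therefore gives
$$-\kappa\Gamma\preceq Z^TQ(\lambda_{\mathcal B})Z\preceq\kappa\Gamma,\qquad\text{and hence}\qquad (1-\kappa)\Gamma\preceq\Gamma^+\preceq(1+\kappa)\Gamma .$$

Let $N=\|\Gamma^{1/2}Z^Tz\|$ and $\hat N=\|\Gamma^{1/2}Z^T\hat z\|$. Since $J_{\mathcal B}z$ and $J_{\mathcal B}\hat z$ are $O(t)$,
$$E=O(N+t),\qquad \hat z=O(\hat N+t),\qquad E^+=O(N^++t^+).$$
Equation (12) gives $\hat N\le\kappa N+C(\Lambda t+\delta N+\delta\hat N)$, so $\hat N\le2\kappa N+C\Lambda t$. As $z^+=(1-\alpha)z+\alpha\hat z$,
$$N^+\le(1-\tau+C^*\kappa)N+C\Lambda t .$$

Put $U=\Lambda^2t/\sqrt\eta$ and $V=\Lambda N/\sqrt\eta$, and fix $q\in(\sqrt{1-\tau},1)$ depending only on $\tau$. For small $\bar\sigma$ and $\bar\delta$, the last inequality and (18) give
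$$U^+\le qU,\qquad V^+\le qV+CU,\qquad \omega^+\le q\omega+C\varepsilon .$$
We also have $\varepsilon=O(U^2+V^2)$ at the current and the next iterate. Initially, $U^2$, $V^2$, and $\omega$ are $O(\mu_0)$. Hence (19) holds, after increasing $q$ if necessary.

*Step 2: centrality.* Write $p_i^+=(1-\alpha)p_i(1+h_i)$. By (5) and (6),
$$h_i=\tau\sigma/\bar p_i+bu_i+O^*(\kappa^2).$$
From (21), $\sum\bar p_iu_i\le\sigma\sqrt m\,S+C\sqrt\delta$.

We claim that $\sum u_i\ge-C\sqrt\delta$. If $\sigma\le\sqrt\delta$, this follows from (21). Otherwise, it follows from
$$\sigma\sum_iu_i=\sum_i\bar p_iu_i(u_i+v_i)\ge-C\delta .$$
Consequently,
$$\sum_i\log(1+h_i)\ge\tau\sigma S^2-C^*\sigma^2-C\sqrt\delta, \tag{22}$$
and
$$\Phi^+-\Phi\le\sum_i\bar p_ih_i-\sum_i\log(1+h_i)\le\sigma\big(\tau m+b\sqrt m\,S-\tau S^2+C^*\sigma\big)+C\sqrt\delta .$$

For small $\bar\sigma$, the first term on the right is at most $1$. It is nonpositive if $\Phi\ge\bar\Phi$, because then $S^2\ge1/\iota\ge S_0^2$. Therefore,
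$$\Phi_{k+1}\le\bar\Phi+1+C\sum_{l\le k}\sqrt{\delta_l}\le\bar\Phi+2$$
when $\mu_0$ is small. This gives (A1), and Lemma 4 completes the induction. Lemma 2 and (19) give R-linear convergence. Every restriction on $\bar\sigma$ involved only starred constants.

*Step 3: the multipliers.* A step changes $m\log(\mu/\theta)$ by $\Phi^+-\Phi+\sum\log(1+h_i)$. Since $S^2\ge m$, (22) shows that for small $\bar\sigma$ the last sum is at least $\tau m\sigma/2-C\sqrt\delta$. It is also at most $C(\sigma+\sqrt\delta)$. Both $\Phi_k$ and $\sum_l\sqrt{\delta_l}$ are bounded, so $\log(\mu_k/\theta_k)$ satisfies the bounds in (20). If $\mathcal D\ne\emptyset$, then (A1) and Lemma 2 give $c\mu/\theta\le\|y\|\le C(1+\mu/\theta)$. This proves (20). $\square$

Thus, when MFCQ fails and $\sigma$ is a small positive constant, the multipliers diverge geometrically while the unscaled residual still tends to zero. By letting the parameters vary, we obtain bounded multipliers and fast convergence.

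**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $Z^TH(x^*,y^*)Z\succ0$. In iteration $k$ of Algorithm 1, use*
$$\tau_k=1-\mu_k\log(1/\mu_k),\qquad 0\le\sigma_k\le K\mu_k .$$
*If the run starts in $\mathcal S(\gamma,K)$ with $\|x^0-x^*\|+\|y^0-y^*\|+\mu_0$ sufficiently small, then $M\succ0$ at every iterate. The iterates tend to a point $(x^*,r(x^*),y^\infty)$ with $y^\infty\in\mathcal M$, and their distances $d_k$ from this point satisfy*
$$d_{k+1}=O\big(d_k^2\log(1/d_k)\big).$$

*Proof.* Lemmas 1–3 use Assumption 3 only at the multiplier $\bar y$ nearest to $y_{\mathcal B}$. By continuity, they therefore apply while $y$ is near $y^*$.

Consider an iterate in $\mathcal S(\gamma/2,2K)$ that is near $(x^*,y^*)$ and has small $\mu$. Apply the lemmas with $j=1$ and $\theta=\mu$. Then $\delta$, $u$, $v$, and the whole Newton step are $O(\mu)$. With $\ell=\log(1/\mu)$, equations (5) and (6) give
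$$1-\alpha=\mu\ell\,(1+O(1/\ell)),\qquad p_i^+=(1-\alpha)p_i\,(1+O(1/\ell)).$$
The primal and dual residuals are multiplied by $1-\alpha$, up to an error of $O(\mu^2)$. Hence the step changes $\iota$, and the ratios of these residuals to $\mu$, by $O(1/\ell)$. Moreover, $\mu^+=\mu^2\ell\,(1+O(1/\ell))$, so $\ell^+\ge3\ell/2$.

These changes sum to $O(1/\ell_0)$, and the steps sum to $O(\mu_0)$. By induction, all iterates stay in $\mathcal S(\gamma/2,2K)$ and near $(x^*,y^*)$. They converge with $d_k=O(\mu_k)$, and Lemma 2 identifies the limit. Since $\mu$ is a locally Lipschitz function that vanishes at the limit, we also have $\mu_k=O(d_k)$. The rate follows. $\square$

## 5. BEHAVIOR OF THE METHOD NEAR A SOLUTION OF AN MPEC

We now consider the problem
$$\min_x f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le F(x)\perp G(x)\ge0, \tag{23}$$
with at least one complementary pair and with functions as smooth as in Assumption 1. We write it in the form (1) by letting $r$ consist of $g$, $h$, $-h$, $F$, $G$, and the products $-F_iG_i$.

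The components of $g,h,F,G$ that vanish at $x^*$ will be called the *basic constraints*. MPEC-LICQ means that their gradients at $x^*$ are linearly independent. Pairs with $F_i(x^*)=G_i(x^*)=0$ are allowed.

**Lemma 5.** *Suppose that $g,h,F,G$ are affine, or that MPEC-LICQ holds. Then Assumption 4 holds. Assumptions 2 and 3 also hold if both of the following conditions are met.*

1. *$\nabla f(x^*)$ is a combination of the basic gradients, with positive coefficients on the active $g_i$, and on $F_i$ and $G_i$ whenever both vanish.*
2. *The Hessian of the corresponding Lagrangian is positive definite on the common null space of the basic gradients.*

*Proof.* All functions are evaluated at $x^*$. The gradient of $-F_iG_i$ is $-G_i\nabla F_i-F_i\nabla G_i$, so $\ker J_{\mathcal B}$ is the common null space of the basic gradients. The same formula shows that $\mathcal D$ contains every product constraint, every $F_i$ with $F_i=0<G_i$, and every $G_i$ with $G_i=0<F_i$. It also contains $h$ and $-h$.

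Given $a$ indexed by $\mathcal B$, write $J_{\mathcal B}^Ta$ as a combination of the basic gradients by this formula, and call the coefficients $\bar a$. Let $Q_0(\bar a)$ be the same combination of the Hessians of the basic constraints. If $a_i'$ is the component of $a$ for $-F_iG_i$, then
$$Q(a)=Q_0(\bar a)-\sum_ia_i'\big(\nabla F_i\nabla G_i^T+\nabla G_i\nabla F_i^T\big).$$
For $s\in\ker J_{\mathcal B}$, the $i$th term maps $s$ to zero if $F_i=G_i=0$. Otherwise, it maps $s$ to a multiple of the gradient of the vanishing member of the pair. Thus $Q(a)s-Q_0(\bar a)s\in\operatorname{range}J_{\mathcal D}^T$.

If $J_{\mathcal B}^Ta=0$, then $Q_0(\bar a)=0$, either because the functions are affine or because $\bar a=0$. This proves Assumption 4.

Under condition 1, every coefficient outside $\mathcal D$ is positive. Adding a large vector of $\mathcal K$ gives Assumption 2. By (8), the reduced Hessian is unchanged by adding any vector in $\ker J_{\mathcal B}^T$ to the multiplier. Hence condition 2 gives Assumption 3. $\square$

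The problem *scholtes5*, as written in [1, Section 6.5], also satisfies Assumptions 1–4. There $\mathcal D=\mathcal B$, the subspace $\ker J_{\mathcal B}$ is the $(x_1,x_2)$-plane, and each $Q(a)$ maps this plane into the $x_3$-axis.

### 5.1. Convergence below the threshold

We allow any centering rule for which there are constants $\bar\sigma,\underline\sigma,\underline\iota>0$ such that
$$0\le\sigma_k\le\bar\sigma<\sigma^*(\tau),\qquad\text{and}\qquad \sigma_k\ge\underline\sigma\ \text{ whenever }\ \iota_k\le\underline\iota. \tag{24}$$
The scaled step need no longer be small, so the potential argument of Theorem 1 does not apply. Instead, we bound the sums of the smallest products. Define
$$\beta_m=\min\{\gamma,\underline\sigma,\underline\iota\},\qquad \beta_l=\frac{(1-\tau)^2}{16m}\,\beta_{l+1}\quad(l<m),\qquad \gamma'=\beta_1 .$$
In this subsection, Assumptions 1–4 and (24) hold, and $j=0$.

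**Lemma 6.** *Suppose that an admissible iterate satisfies*
$$\sum_{i\in I}p_i\ge\beta_{|I|}\,\mu\quad\text{for every nonempty }I\subseteq\{1,\dots,m\}. \tag{25}$$
*Then the next iterate satisfies (25).*

*Proof.* Summing (6), and using (10) and $\alpha v_i\ge-\tau$, we get $\mu^+\le(1+\alpha)\mu$. Suppose that (25) fails after the step for a set $I$ of size $l$. Then $l<m$. With $P=\sum_Ip_i$, we have
$$P^+<(1+\alpha)\beta_l\mu\le2\beta_l\mu. \tag{26}$$
By (7),
$$P<\frac{2\beta_l\mu}{(1-\tau)^2}\le\frac{\beta_{l+1}\mu}{2},\qquad \alpha\sigma\mu<\frac{2\beta_l\mu}{1-\tau}.$$
In particular, $\iota\le\underline\iota$, so $\sigma\ge\underline\sigma$. Applying (25) to $I\cup\{i\}$ shows that $p_i\ge\beta_{l+1}\mu/2$ for each $i\notin I$.

By (5), $p_iu_iv_i\le(\sigma\mu)^2/(4p_i)$. Together with (10), this gives
$$\alpha^2\sum_Ip_iu_iv_i\ge-C\alpha\delta\mu-\frac{m(\alpha\sigma\mu)^2}{2\beta_{l+1}\mu}\ge-C\alpha\delta\mu-\frac{\alpha\sigma\mu}{2}.$$
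Also $\alpha p_iv_i\le p_i(1+\alpha v_i)\le p_i^+/(1-\tau)$. Summing (6) over $I$, we obtain
$$P^+\ge(1-\alpha)\beta_l\mu+\alpha\mu\Big(\frac{\underline\sigma}2-\frac{2\beta_l}{1-\tau}-C\delta\Big).$$
Since $\beta_l\le(1-\tau)\underline\sigma/16$, the expression in parentheses is at least $2\beta_l$ when $\bar\delta$ is small. This contradicts (26). $\square$

**Lemma 7.** *There are $\underline\alpha,c_0>0$ such that, at every admissible iterate, $\underline\alpha\le\alpha\le\tau+C\delta$ and*
$$\min\Big\{\frac{\mu^+}{\mu},\frac{\theta^+}{\theta}\Big\}\ge(1-\alpha)^2+c_0, \tag{27}$$
$$\mu^+\le(1-\alpha+\alpha\sigma+C\delta)\mu+C\theta. \tag{28}$$

*Proof.* The lower bound on $\alpha$ follows from (5) and (10). For $a\in\mathcal K$, (15) and (11) give
$$a^T\xi=a^T\big((A-J)\hat z+\rho\big)=O(\|a\|E^2). \tag{29}$$
Take $a\ne0$. Since $a^Tw\ge c\theta\|a\|$ and $E^2\le\varepsilon\theta$, some $i\in\mathcal D$ has $u_i\le C\varepsilon$. Thus (5) gives $\alpha\le\tau+C\delta\le(1+\tau)/2$.

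In (6), substitute $p_iv_i=\sigma\mu-p_iu_i$ in the term $-\alpha^2p_iv_i$, and use $\alpha u_i\ge\alpha-\tau$. Summing and using (10), we find
$$\mu^+/\mu\ge(1-\alpha)^2+\alpha(1-\tau)-C\delta .$$
Since $\theta^+/\theta=(1-\alpha)^2+\alpha(1-\alpha)$, inequality (27) holds with $c_0=\underline\alpha(1-\tau)/2$.

By (6) and (10), inequality (28) will follow from
$$\sum_ip_iv_i=y_{\mathcal N}^T\xi_{\mathcal N}+w_{\mathcal D}^T\lambda_{\mathcal D}+w_{\mathcal R}^T\lambda_{\mathcal R}\ge-C(\theta+\delta\mu).$$
The first term is $O(\mu E)=O(\delta\mu)$.

The second term equals $|\mathcal D|\sigma\mu-y_{\mathcal D}^T\xi_{\mathcal D}$. Writing $y=a+O(1)$ as in Lemma 2 and using (29), we get $y_{\mathcal D}^T\xi_{\mathcal D}=O(\Lambda E^2+\theta)=O(\delta\mu+\theta)$.

For the third term, $\lambda_{\mathcal R}=O(1)$ and $w_{\mathcal R}=J_{\mathcal R}z+O(\theta)$, so
$$w_{\mathcal R}^T\lambda_{\mathcal R}=z^TJ_{\mathcal B}^T\lambda_{\mathcal B}-z^TJ_{\mathcal D}^T\lambda_{\mathcal D}+O(\theta).$$
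By (17),
$$z^TJ_{\mathcal B}^T\lambda_{\mathcal B}=O(\Lambda E^2)-(J_{\mathcal B}z)^T\pi=O(\delta\mu).$$
Finally, $J_{\mathcal D}^T\lambda_{\mathcal D}=J_{\mathcal B}^T\lambda_{\mathcal B}-J_{\mathcal R}^T\lambda_{\mathcal R}=O(1)$. This vector lies in the range of $J_{\mathcal D}^T$, so its inner product with $z$ is $O(\|J_{\mathcal D}z\|)=O(\theta)$. $\square$

**Theorem 3.** *Let Assumptions 1–4 hold, and let the centering rule satisfy (24). If Algorithm 1 starts in $\mathcal S(\gamma,K)$ with $\|x^0-x^*\|+\mu_0$ sufficiently small, then $M\succ0$ at every iterate and the run converges R-linearly. In particular, this holds for every MPEC satisfying all the conditions of Lemma 5 and every fixed $\sigma\in(0,\sigma^*(\tau))$.*

*Proof.* The starting point is admissible and satisfies (25). Suppose that the same is true of iterates $0,\dots,k$. By Lemma 6, iterate $k+1$ satisfies (25), and hence (A1). By Lemmas 2–4, it remains to prove (19).

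Fix $\sigma'\in(\bar\sigma,\sigma^*(\tau))$. Since $\alpha\ge\underline\alpha$, inequality (28) shows that, for small $\bar\delta$ and a large constant $L$,
$$\mu^++L\theta^+\le(1-\alpha+\alpha\sigma')(\mu+L\theta).$$
A direct calculation gives, for $0<\alpha<1$,
$$\frac{(1-\alpha+\alpha\sigma')^2}{1-\alpha}<1\iff\sigma'<\sigma^*(\alpha). \tag{30}$$
The function $\sigma^*$ is continuous and decreasing. For small $\bar\delta$, the ratio in (30) is therefore uniformly less than $1$ on $[\underline\alpha,\tau+C\bar\delta]$. Thus $(\mu+L\theta)^2/\theta$ decreases geometrically. By (27), so does $\theta^2/\mu$. Since
$$\frac{t^2}{\eta}=\frac{(\mu+\theta)^3}{\mu\theta}\le4\Big(\frac{\mu^2}{\theta}+\frac{\theta^2}{\mu}\Big),$$
we obtain $t_l^2/\eta_l\le C\mu_0q^l$ for some $q<1$ and all $l\le k+1$.

Lemma 3 gives $\|z^+\|\le(1-\alpha+C\delta)\|z\|+Ct$, and (27) gives $\eta^+\ge((1-\alpha)^2+c_0)\eta$. After increasing $q<1$ if necessary,
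$$\frac{\|z^+\|}{\sqrt{\eta^+}}\le q\frac{\|z\|}{\sqrt\eta}+C\frac{t}{\sqrt\eta}.$$
Similarly, since $\omega=\zeta+\zeta\theta/\mu$, inequalities (18) and (27) give $\omega^+\le q\omega+C\varepsilon$. These recursions, with the initial bounds of Lemma 1, prove (19). $\square$

### 5.2. Failure above the threshold

For $n\ge2$ and $m=n+1$, consider
$$\min\ \sum_{i=1}^nx_i\quad\text{s.t.}\quad x_1,\dots,x_n\ge0,\quad -x_1x_2\ge0. \tag{31}$$
The solution is $x^*=0$, and $\mathcal M=\{(1,\dots,1,y_m):y_m\ge0\}$. This MPEC has affine constraint functions, satisfies MPEC-LICQ, and meets all the conditions of Lemma 5.

We consider starting points with $w_i=x_i$ for $i\le n$, a relation that every step preserves. For large $K$, the set $\mathcal S(\gamma,K)$ contains such points arbitrarily near the solution. One may take $y=e$ and $w=\mu e$.

**Theorem 4.** *Fix $\sigma\in(\sigma^*(\tau),1)$, and choose $m\ge3$ with $\sigma(1-\tau/m)>\sigma^*(\tau)$. Apply Algorithm 1 to (31) with $\sigma_k=\sigma$, from a point with $w_i^0=x_i^0$ for $i\le n$.*

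1. *No such run converges in the sense of Definition 2.*
2. *For all $\gamma$ and $K$, there is $c_1>0$ with the following property. Every such run that starts in $\mathcal S(\gamma,K)$ with $\mu_0$ sufficiently small has $\mathrm{res}_k\ge c_1$ for some $k$.*

*Proof.* Let $\psi=\mathrm{res}+y_m(x_1+x_2)$, and consider an iterate at which $\psi$ is small. For $i\le n$, we then have $y_i=1+O(\psi)$ and $x_i=O(\mu)$. Put
$$X=\operatorname{diag}(x),\qquad \tilde Y=\operatorname{diag}(y_1,\dots,y_n),\qquad s=y_m(x_2,x_1,0,\dots,0)^T=Hx,$$
and let $R$ be the dual residual. With $\hat x=x+\Delta x$, system (2) gives
$$(\tilde Y+XH)\hat x=\sigma\mu e+X(s-R)-v_mXs,\qquad p_mu_m=y_mx_1x_2-s^T\hat x .$$
Here $XH=O(\psi)$. The matrix $B=(X^{-1}\tilde Y+H)^{-1}$ is therefore positive definite and $O(\mu)$, and
$$\hat x=\sigma\mu e+O(\psi\mu)-v_mBs,\qquad p_mu_m=O(\psi\mu)+v_m\,s^TBs. \tag{32}$$
By (5), $(p_m+s^TBs)v_m=\sigma\mu+O(\psi\mu)$. It follows that
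$$v_m>0,\qquad p_mu_m\ge-C\psi\mu. \tag{33}$$

Suppose also that $\iota\ge\gamma$, where we may assume $\gamma\le(1-\tau)\tau\sigma/2$. Then $v_m=O(1)$, and (32) gives $u_m=O(\psi)$ and $v_i=O(\ps\i)$ for $i\le n$. Hence $\alpha=\tau+O(\psi)$, and
$$\begin{aligned}p_i^+&=(1-\tau)p_i+\tau\sigma\mu+O(\psi\mu)\quad(i\le n),\\ p_m^+&=(1-\tau)(p_m+\tau\sigma\mu)+O(\psi\mu),\\ w_m^+&=(1-\tau+O(\psi))\,w_m,\qquad \mu^+=(\chi+O(\psi))\,\mu,\end{aligned} \tag{34}$$
where $\chi=1-\tau+\tau\sigma(1-\tau/m)<1$. In particular, $\iota^+\ge\gamma$. Our choice of $m$ gives $\chi^2>1-\tau$, by the calculation in (30). Thus $\mu^2/w_m$ grows geometrically for as long as $\psi$ is small. When $\iota\ge\gamma$, this quantity is within constant factors of both $y_m\mu$ and $y_m(x_1+x_2)$.

*Part 1.* Suppose that a run converges. Then $y_i\to1$ for $i\le n$ and $R\to0$, so $\psi\to0$. By the preceding paragraph, it suffices to show that $\iota$ is eventually bounded away from zero.

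For $i\le n$, we have $\alpha v_i\to0$, so
$$p_i^+=(1-\alpha)p_i+\alpha\sigma\mu+o(\mu). \tag{35}$$
Because $\alpha v_i\to0$ and $v_m>0$, eventually no multiplier restricts the step. If $x_i$ restricts it, then $1-\tau\ge1-\alpha-\alpha v_i$, and so $\alpha\ge\tau-o(1)$. If $w_m$ restricts it, then (33) gives $\alpha\ge\tau p_m/(p_m+C\psi\mu)$. Combining these bounds with (7) and (35), we obtain
$$\frac{p_m^+}{\mu^+}\ge c\min\Big\{1,\ \frac{p_m}{\psi\mu}\Big\}.$$
Since $\psi\to0$, the ratio $p_m/\mu$ is eventually bounded away from zero, and so is $\alpha$. By (32), $u_m$ and $v_m$ are then bounded, so $\mu^+=O(\mu)$. Now (7) bounds $\iota^+$ away from zero. This is the required contradiction.

*Part 2.* Fix a small $\vartheta>0$, and suppose that $\mathrm{res}_k<c_1\le\vartheta$ for all $k$. While $y_m\mu\le\vartheta$, we have $\psi=O(\vartheta)$, so (34) applies. The quantity $y_m\mu$ starts at no more than $K\mu_0$ and grows by at most a bounded factor in each step. It must eventually exceed $\vartheta$. At the iterate just before this first happens, $y_m\mu\ge c\vartheta$. The index of this iterate tends to infinity as $\mu_0\to0$.

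By (34), $p_2/\mu$ obeys an affine recursion with factor $(1-\tau)/\chi<1$ and error $O(\vartheta)$. For small $\mu_0$, it therefore changes by only $O(\vartheta)$ in the step from this iterate. Hence $x_2^+/x_2=\chi+O(\vartheta)$. Also $y_m^+-y_m\ge cy_m$, because $v_m\ge\sigma/m-O(\vartheta)$. The first component of the dual residual, $R_1=1-y_1+y_mx_2$, satisfies
$$R_1^+-(1-\alpha)R_1=(y_m^+-y_m)(x_2^+-x_2).$$
The right side has absolute value at least $c\vartheta$, while the left side has absolute value less than $2c_1$. Choosing $c_1$ small enough gives a contradiction. $\square$

## 6. CONCLUSION

Under strict complementarity and second-order sufficiency, and from a centered point near the solution, the primal-dual iteration needs neither a constraint qualification nor constraint relaxation. It does need a suitable relation between the centering parameter and the step fraction. We draw the following conclusions.

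- Diverging multipliers do not by themselves indicate failure. In Theorem 1 they can grow geometrically while the full optimality residual decreases geometrically.

- For the MPECs of Lemma 5, the decisive quantity is $\mu^2/\theta$. Centering makes complementarity decrease more slowly than infeasibility. Beyond $\sigma^*(\tau)$, this quantity can grow, and the second-order error in the dual residual can grow with it.

- The threshold lies in the range of commonly used parameters. We have $\sigma^*(0.95)\approx0.183$ and $\sigma^*(0.995)\approx0.066$. The choice $\sigma=0.1$ is therefore covered by Theorem 3 when $\tau=0.95$. When $\tau=0.995$, it fails on (31) with only two variables.

- With $\tau=0.95$, the LOQO rule (3) satisfies (24) if $0<\beta\le0.022$. It also does so with $\beta=0.1$ if the constant $2$ is lowered to $1.2$. The default rule can reach $\sigma=0.8$, and our theorems do not decide its behavior.

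The convergence results are local and assume exact arithmetic. They do not address the interaction with a merit function or filter, and global convergence can fail for other reasons [18]. They also leave open the boundary case $\sigma=\sigma^*(\tau)$, the best bound on $\sigma$ without Assumption 4, and the behavior at optima with no Lagrange multipliers.
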